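# Rectification as Averaging: A Short Proof and a Correction of the CHORDS Initialization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The CHORDS diffusion sampler places its parallel solvers according to a theorem on the best starting times of three cores at a given speedup $s\ge2$. The published proof compares exponential closed forms along a discrete family of schedules. We give a short proof based on one observation: in terms of relative error, every rectification is a weighted average. The proof handles arbitrary real starting times and establishes the published formula for $s=2$ and all $s>5/2$. This is the largest possible range: for $2<s\le5/2$ the theorem as printed is false, and we determine the true optimum. Under the conventions of the published proof, and on the discrete family it considers, the same argument gives the published formula for every $s\ge2$.

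## 1. Introduction

Sampling from a diffusion model requires a long sequential ODE solve, and several methods shorten it by using more processors [1, 4, 5]. In CHORDS, due to Han, Ye, Li, Xu, Zou and Ermon [1], the cores start at different times and each is repeatedly corrected by the core behind it. The main theorem of that paper [1, Theorem 2.5] says where the middle of three cores should start in order to maximize a reward defined on the test equation $\dot x=x$.

The proof in [1, Appendix A.3] restricts the starting time to a discrete grid and derives a closed form for the output in each of three cases. It maximizes one of these using nested auxiliary functions, a second-derivative argument and a logarithmic inequality. The other two cases are said to be similar.

We avoid solving the recursion. The final error is an average, so it is at least its smallest term. This bound handles every schedule in which the fast core is corrected three or more times. The remaining schedules need the signs of three first derivatives.

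The restriction to a grid turns out to lose generality, and **the theorem as printed is false for $2<s\le5/2$**. Our contributions are as follows.

- We prove the printed statement, over all real starting times and with uniqueness, for $s=2$ and $s>5/2$ (Theorem 2.4).
- We show that it fails for every other $s\ge2$, where the optimal start is $1-\frac{3}{2s}$ (Proposition 3.2).
- We prove, for all $s\ge2$, the grid version that the appendix of [1] addresses (Proposition 3.1).

The proofs are in Appendix A. They use only elementary calculus, and no result of [1].

## 2. The Three-core Solver as an Averaging Process

The reward of [1] is evaluated on $\dot{\mathbf x}=\mathbf x$ with $\mathbf x_0=\mathbf 1\in\mathbb R^D$. All coordinates agree, so we work with scalars. A latent $x$ at time $\tau$ has *relative error* $1-xe^{-\tau}$, and exact integration leaves this quantity unchanged. One Euler step of length $u$ from an exact value has relative error

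$$q(u)=1-(1+u)e^{-u}=\int_0^u ve^{-v}\,dv .$$

### 2.1. Rectification as Averaging

Suppose that a fast core and a slow core, a distance $\delta$ apart, pass time $\tau$ with latents $y$ and $z$. Rectification replaces the fast core's latent at time $\tau+\delta$ by

$$e^{\delta}y+(1+\delta)(z-y)=e^{\delta}\big[q(\delta)\,y+(1-q(\delta))\,z\big]. \tag{1}$$

The left side is the rule of [1]. The right side shows that the new relative error is the average of the two old ones, with weights $q(\delta)$ and $1-q(\delta)$.

### 2.2. The Framework

Fix a speedup $s\ge2$, and put $c=1/s$ and $b=1-c$.

**Framework 2.1** (Three cores, from [1]).

1. *Parameterization.* Cores 1, 2 and 3 start at times $0<t<b$ respectively. Write $a=b-t$.
2. *Initialization.* Cores 1 and 2 start from $1$ and $1+t$. Core 3 starts as specified below. All cores integrate exactly, at unit speed.
3. *Termination.* A core stops at time $1$. Core 3 therefore stops at wall-clock time $c$.
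4. *Communication.* Using (1), core 1 rectifies core 2 at wall-clock times $t,2t,\dots$, and core 2 rectifies core 3 at wall-clock times $a,2a,\dots$.

As in the computations of [1, Appendix A.3], simultaneous rectifications are performed from slow to fast, and a rectification falling exactly at time $1$ is performed.

The statement and the proof in [1] initialize core 3 differently. We treat both settings at once.

- **Direct setting.** Core 3 starts from $1+b$, and every $t\in(0,b)$ is admissible. This is [1, Framework 2.2], in which the theorem is stated.
- **Chained setting.** Core 3 starts from $(1+t)(1+a)$, and $t\in(0,b)$ is admissible if $t\ge1-2/s$. These are the conventions of [1, Appendix A.3].

Throughout, $A=q(a)$, $T=q(t)$ and $B=q(b)$.

**Proposition 2.2** (Error recursion). *Core 3 outputs $e(1-E)$, where $E=E_N$, $N=\lfloor c/a\rfloor$, and*

$$E_n=A\,E_{n-1}+(1-A)\,T^{m_n},\qquad m_n=1+\lfloor na/t\rfloor. \tag{2}$$

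*Here $E_0=B$ in the direct setting and $E_0=A+T-AT$ in the chained setting. In both settings,*

$$E\ge T^{m_N}. \tag{3}$$

### 2.3. Selecting the Middle Core

**Definition 2.3** (Reward, from [1]). The reward is the sum of the logarithms of the coordinates output by core 3, that is, $\mathcal R=D\ln\big(e(1-E)\big)$.

Maximizing $\mathcal R$ thus means minimizing $E=E(t)$. Three starting times will matter:

$$h=\frac b2=\frac{s-1}{2s},\qquad t_1=b-c=1-\frac2s,\qquad t_2=b-\frac c2=1-\frac3{2s}.$$

The first is the midpoint. The other two are thresholds, since $N\ge j$ exactly when $t\ge b-c/j$. In this notation, [1, Theorem 2.5] asserts that

$$\text{the maximizer of }\mathcal R\text{ is } h \text{ for } 2\le s\le3,\text{ and } t_1\text{ for } s>3. \tag{$\ast$}$$

**Theorem 2.4** (Optimal initialization). *In either setting, $\mathcal R$ attains its maximum over the admissible $t$, and the following hold.*

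1. *If $s>3$, the unique maximizer is $t_1$.*
2. *If $5/2<s\le3$ or $s=2$, the unique maximizer is $h$.*
3. *If $2<s\le5/2$, every maximizer lies in $\{h,t_2\}$.*

The threshold $5/2$ comes from the inequality $t_2\le c$. This is the condition under which core 3 can be rectified twice while core 2 is itself rectified before core 3 stops.

## 3. The Remaining Range

The proof in [1] compares only starting times from the following *grid*, where $k$ is an integer:

$$\{b/k,\ b-b/k:\ k\ge2\}\quad\text{if } s\le3,\qquad\qquad \{b-c/k:\ k\ge1\}\quad\text{if } s>3.$$

With the conventions of that proof, its conclusion on the grid is correct.

**Proposition 3.1** (Grid version). *In the chained setting, for every $s\ge2$, the point given by $(\ast)$ is the unique maximizer among the admissible grid points.*

In the setting where the theorem is stated, the other candidate wins.

**Proposition 3.2** (Correction). *In the direct setting with $2<s\le5/2$, the unique maximizer is $t_2$, which differs from $h$. Hence $(\ast)$ holds if and only if $s=2$ or $s>5/2$.*

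## 4. Numerical Examples

These examples are not used in the proofs.

**A counterexample in both settings.** Take $s=25/12$, so that $b=0.52$ and $h=0.26$. At $t=0.26$, core 3 is rectified once, with $m_1=2$. At the off-grid point $t=0.29$ it is rectified twice, with $(m_1,m_2)=(1,2)$. Recursion (2) gives the following rounded errors.

| Setting | $E(0.26)$, the choice $(\ast)$ | $E(0.29)$ |
|---|---|---|
| Direct | 0.00353 | **0.00200** |
| Chained | 0.00239 | **0.00198** |

The schedule $t=0.29$ has no simultaneous rectifications and none at time $1$. Its advantage therefore does not come from the tie conventions.

**The chained setting needs $t\ge1-2/s$.** Take $s=10$. By (3), the output at $t_1=0.8$ is at most $1.8\,e^{0.2}<2.20$. The excluded choice $t=0.45$ never rectifies core 3, yet outputs $1.45^2e^{0.1}>2.32$.

## 5. Related Works and Discussions

**Parallel diffusion sampling.** Shih et al. [4] parallelize sampling by Picard iteration, and Selvam et al. [5] by parareal iteration. The closest work is [1], to which the framework, the reward and the candidates $h$ and $t_1$ are due. Its appendix contains unnormalized forms of (2) at grid points. We know of no other proof of its theorem and no earlier correction.

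**Parareal analysis.** Rule (1) is the parareal correction of Lions, Maday and Turinici [2], with an exact fine solver and an Euler coarse solver. Studying it through a linear error recursion on a scalar test equation is standard; see Gander and Vandewalle [3]. What we add is the use of that recursion as a convex combination, to bound the error of competing schedules from below.

**Scope.** The results concern the surrogate reward and do not bear on the measured speedups in [1]. The direct setting is solved completely. In the chained setting with real $t$ and $2<s\le5/2$, Theorem 2.4 leaves a comparison of two explicit numbers, $E(h)$ and $E(t_2)$. We do not determine where they cross.

## 6. Conclusion

Viewing rectification as an average of relative errors gives a short solution of the three-core problem. In the framework as stated in [1], the middle core should start at $1-\frac3{2s}$ for $2\le s\le\frac52$, at $\frac{s-1}{2s}$ for $\frac52<s\le3$, and at $1-\frac2s$ for $s>3$.

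## A. Proofs

Since $q'(u)=ue^{-u}$, the function $q$ is increasing and convex on $[0,1)$, with $q(u)\le u^2/2<1/2$. We also use

$$q(v+u/3)>q(v)+\tfrac12q(u)\qquad\text{for } 0<u\le\tfrac12,\ \ u\le v<1-u/3. \tag{4}$$

Indeed, $2uq'(u)-3q(u)$ vanishes at $0$ and has derivative $ue^{-u}(1-2u)$, so it is positive on $(0,\frac12]$. Convexity then gives $q(v+u/3)-q(v)\ge\frac u3q'(u)>\frac12q(u)$.

### A.1. Proof of Proposition 2.2

Core 1 is exact. Core 2 starts with relative error $T$, and by (1) each rectification multiplies this error by $T$. At wall-clock time $na$ its error is therefore $T^{m_n}$. Applying (1) to core 3 gives (2).

The initial error of core 3 is $B$ in the direct setting. In the chained setting it is

$$1-(1+a)(1+t)e^{-b}=A+T-AT=B-at\,e^{-b}. \tag{5}$$

In both settings $E_0\ge T$. Since $m_n$ is nondecreasing, $E$ is an average of numbers that are all at least $T^{m_N}$. This proves (3). ∎

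### A.2. Proof of Theorem 2.4

By (5), in both settings $A+T-AT\le E_0\le B$. Moreover, $E_0$ is nonincreasing in $t$ for $t\le h$ and nondecreasing for $t\ge h$.

For the exponent lists $(1)$, $(2)$ and $(1,2)$, recursion (2) returns

$$F_1=AE_0+(1-A)T,\qquad F_2=AE_0+(1-A)T^2,\qquad F_{12}=A^2E_0+(1-A)(A+T)T.$$

We regard these as functions of $t$, so that $T'=q'(t)$ and $A'=-q'(a)$.

For $t>h$ we have $q'(t)>q'(a)$, $T>A$ and $1-A>\frac12>E_0$. Also, $E_0$, $1-A$ and $A+T$ are nondecreasing. Hence

$$F_1'\ge(1-A)q'(t)-E_0\,q'(a)>0,\qquad F_{12}'\ge(1-A)(A+T)q'(t)-2AE_0\,q'(a)>0. \tag{6}$$

For $t<h$ we have $q'(a)>q'(t)$ and $E_0-T^2-2(1-A)T\ge(A-T)(1+T)>0$. Hence

$$F_2'\le2(1-A)T\,q'(t)-(E_0-T^2)\,q'(a)<0. \tag{7}$$

**Case 1: $s>3$.** Here $t_1>h>c$. For $t\ge t_1$ all exponents therefore equal $1$, and in particular $E(t_1)=F_1(t_1)$. Let $t\ne t_1$.

- If $N=0$, we are in the direct setting, and $E=B>F_1(t_1)$.
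- If $N=1$, then $t>t_1$, and $E=F_1(t)>F_1(t_1)$ by (6).
- If $N\ge2$, then $t\ge t_1+c/2$. By (3) and (4), $E\ge T>q(t_1)+\frac12q(c)>F_1(t_1)$, where the last step uses $E_0<\frac12$.

This proves part 1.

**Case 2: $2\le s\le3$.** Here $c/2\le h\le c$. Put $H=q(h)$.

At $t=h$ the first rectification gives $F_2(h)\ge H^2$. A second occurs only when $s=2$, and it averages this value with $H^3$. Since $2H(1-H)<E_0(h)<\frac12$, we obtain

$$E(h)\le F_2(h)<\tfrac32HE_0(h)<H. \tag{8}$$

By (4), $q(4h/3)>\frac32H$. Together with $E_0\ge E_0(h)$, this gives

$$\max(A,T)\,E_0>E(h)\qquad\text{whenever }\max(a,t)\ge 4h/3. \tag{9}$$

Now let $t\ne h$.

*(a) Suppose $t<h$.* Then $a>h\ge c/2$, so $N\le1$. If $a<2t$, then $E$ equals $E_0$ or $F_2(t)$, and so $E\ge F_2(t)>F_2(h)\ge E(h)$ by (7). If $a\ge2t$, then $a\ge4h/3$, and $E\ge AE_0>E(h)$ by (9).

*(b) Suppose $t>h$ and $Na<t$.* Then $m_N=1$, and $E\ge T>H>E(h)$ by (3) and (8).

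*(c) Suppose $t>h$ and $Na\ge t$.* Since $a<t$, we have $N\ge2$. Thus $h\le t_2\le t\le c$, which forces $s\le5/2$. At $t_2$ there are two rectifications, with $m_1\ge1$ and $m_2\ge2$, so $E(t_2)\le F_{12}(t_2)$.

Let $t>t_2$. From $a<t\le Na\le c<2t$ we get $m_1=1$ and $m_N=2$. If $N=2$, then $E=F_{12}(t)>F_{12}(t_2)$ by (6). If $N\ge3$, then $t\ge t_2+c/6$, and (3) and (4) give

$$E\ge T^2>\big(q(t_2)+\tfrac12q(c/2)\big)^2>F_{12}(t_2).$$

The last step holds because $F_{12}\le T^2+AT+A^2E_0$ and $E_0\le b^2/2<\frac14$.

So every $t\notin\{h,t_2\}$ is strictly worse than $h$ or $t_2$, which proves part 3. For $s>5/2$ subcase (c) is empty, and for $s=2$ we have $t_2=h$. This proves part 2. ∎

### A.3. Proof of Proposition 3.1

By Theorem 2.4 we may assume $2<s\le5/2$. Subcase (a) above handles all $t<h$. It remains to treat $a=b/k$ and $t=(k-1)a$ with $k\ge3$, for which $t\ge4h/3$.

Since $a\le c<b=ka$, we have $1\le N\le k-1$. Every exponent before the last therefore equals $1$, and the last is at most $2$. Hence $E_{N-1}\ge T$, and (9) gives

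$$E\ge AT+(1-A)T^2=TE_0>E(h).\qquad∎$$

### A.4. Proof of Proposition 3.2

For $2<s\le5/2$ we have $h\le0.3$ and $h<t_2\le4h/3\le c$. Thus $E(h)=F_2(h)$ and $E(t_2)=F_{12}(t_2)$. By Theorem 2.4 it suffices to compare these two numbers. Note that $q(u)\le u^2/2$ gives $B\le0.18$ and $H\le0.045$.

**Upper bound at $t_2$.** The function $\sqrt q$ vanishes at $0$. It is concave on $[0,1]$, because

$$2qq''\le u^2(1-u)e^{-u}\le u^2e^{-2u}=(q')^2.$$

At $t=t_2$, the ratio $\rho=\sqrt{T/H}$ therefore satisfies $1\le\rho\le4/3$ and $\sqrt{A/H}\le2-\rho\le1$. Hence

$$\frac{E(t_2)}{H^2}\le B+\rho^2\big(\rho^2+(2-\rho)^2\big)=B+2\rho^2\big(1+(\rho-1)^2\big)\le0.18+\frac{320}{81}<4.14 .$$

**Lower bound at $h$.** Using $B=4\int_0^hue^{-2u}\,du$ and $e^{-u}\ge1-u$, we get

$$B-\tfrac{16}5H\ge4\int_0^hue^{-u}\big(\tfrac15-u\big)\,du\ge4e^{-1/5}\int_0^hu\big(\tfrac15-u\big)\,du=4e^{-1/5}h^2\big(\tfrac1{10}-\tfrac h3\big)\ge0 .$$

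The second inequality holds because $e^{-u}-e^{-1/5}$ and $\frac15-u$ have the same sign. Consequently

$$\frac{E(h)}{H^2}=\frac BH+1-H\ge3.2+1-0.045>4.15,$$

and so $E(t_2)<E(h)$. ∎
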